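# Sharp condition number thresholds for Steffensen-based methods and nonadaptive difference Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzalinejad's Steffensen-based methods converge locally if their difference Hessians have bounded inverses. This paper determines how far strong convexity can replace that hypothesis in dimension $n\ge2$. With exact line search, both methods converge globally when the condition number is below $\kappa_n=(\sqrt n+1)/(\sqrt n-1)$. For every larger bound, the second method can break down, and the first can converge to a nonstationary point of a smooth function although all its matrices are positive definite. All Hessian rules that use values and gradients at $m$ points fixed in advance, and are exact on strictly convex quadratics, are then considered. If $m=O(n)$, they can keep the inverse bounded only up to condition number $1+O(n^{-1/2})$. If $m/n\to\infty$ and $\ln m=o(n)$, the best threshold is $1+(4+o(1))\sqrt{\ln(m/n)/n}$. For a fixed condition number $\kappa>1$, the least number of points is $((\kappa+1)^2/(4\kappa))^{n/4+o(n)}$. In contrast, $n+3$ gradients taken in two rounds suffice for every $\kappa$.

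**Mathematics Subject Classification.** 65K10, 90C53, 52A40.

**Keywords.** Unconstrained optimization, Steffensen's method, difference Hessian, cosine measure, lower bound.

## 1. Introduction

The problem under study is

$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1.1}$$

where $f$ has gradient $g$ and Hessian $H$. When $H$ is unavailable, it can be replaced in Newton's method by the matrix $L(x,h)$ with columns

$$L(x,h)e_j=\frac{g(x+h_je_j)-g(x)}{h_j},\qquad j=1,\dots,n. \tag{1.2}$$

Afzalinejad [1] proposed two methods, A and B, in which the steps $h_j$ are obtained from the gradient in the manner of Steffensen. Their local quadratic convergence is proved under the hypothesis that the difference matrices are nonsingular with bounded inverses. For distant starting points, Section 3 of [1] suggests symmetrizing the matrices, checking their positive definiteness and adding a line search.

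For Newton's method, strong convexity implies the hypothesis on the inverses. For difference matrices, the usual argument bounds the error by $\sqrt n$ times the step length times a Lipschitz constant of $H$ (see [4], Lem. 3.1). This says little far from the solution, where Steffensen steps are long. Examples of nonconvergence are known for the BFGS, Gauss–Newton and DFP methods [9, 10], but they concern matrices of a different kind. We know of no earlier sharp threshold for difference Hessians.

In this paper, the exact threshold for Methods A and B is found first. It tends to 1 as $n$ grows, so it is natural to ask whether other evaluation points or other formulas can do better. For points fixed in advance and formulas exact on strictly convex quadratics, the threshold is shown to be determined by the cosine measure of the differences between the points. The cosine measure is familiar from direct search methods [8].

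The cosine measure of $N\ge2n$ arbitrary directions is $O(\sqrt{\ln(N/n)/n})$, by results of Bárány and Füredi, Carl and Pajor, and Gluskin [2, 3, 5]. Applied to the $m(m-1)$ differences of $m>n$ points, this never gives less than the order $\sqrt{\ln n/n}$. The main inequality of this paper, Theorem 3.2, uses the structure of a difference set. It removes the logarithm when $m=O(n)$ and gives the sharp constant when $m/n\to\infty$ and $\ln m=O(n)$.

Section 2 treats the two methods and Section 3 treats arbitrary rules. Section 4 contains practical remarks, including a two-round modification of Method A, and Section 5 concludes.

## 2. The threshold for the Steffensen-based methods

Norms are Euclidean or spectral. For $\kappa>1$, put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \mathcal F_\kappa=\{f\in C^2(\mathbb R^n):\ \|H(x)-I\|\le\rho\ \text{ for all }x\}.$$

Every $C^2$ function with $\mu I\preceq H\preceq\kappa\mu I$, $\mu>0$, is a positive multiple of a member of $\mathcal F_\kappa$. Note that $\kappa<\kappa_n$ is equivalent to $\rho\sqrt n<1$.

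With a step length $\alpha_k$, the methods of [1] are

$$\text{A:}\quad L_{k+1}=L\big(x_k,-L_k^{-1}g(x_k)\big),\qquad x_{k+1}=x_k-\alpha_kL_{k+1}^{-1}g(x_k),$$

$$\text{B:}\quad W_{k+1}=L\big(x_k,g(x_k)\big),\quad B_{k+1}=L\big(x_k,-W_{k+1}^{-1}g(x_k)\big),\quad x_{k+1}=x_k-\alpha_kB_{k+1}^{-1}g(x_k).$$

Here $L_0$ is nonsingular, and $\alpha_k$ is always chosen by exact line search. The iteration stops if $g(x_k)=0$. A zero component of a step vector $h$ is replaced by $\|h\|$; this never occurs in the examples below.

**Theorem 2.1.** *Suppose that $\kappa<\kappa_n$ and $f$ is a positive multiple of a member of $\mathcal F_\kappa$, with minimum value $f^*$. From every starting point, Methods A and B are well defined, their matrices have bounded inverses, and*

$$f(x_{k+1})-f^*\le\Big(1-\frac{1-\sigma^2}{\kappa}\Big)\big(f(x_k)-f^*\big), \tag{2.1}$$

*where $\sigma=\rho\sqrt n$. This remains true if each matrix is replaced by its symmetric part.*

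*Proof.* The argument allows arbitrary nonzero steps, so we may assume $f\in\mathcal F_\kappa$. The $j$th column of $L(x,h)-I$ is an average of vectors $(H-I)e_j$ and has norm at most $\rho$. Hence $\|L-I\|\le\sigma<1$, and the same holds for the symmetric part.

For $d=-L^{-1}g$ we have $\|d+g\|\le\sigma\|d\|$. The angle between $d$ and $-g$ is therefore acute, with sine at most $\sigma$. The line search decreases $f$ by at least $(1-\sigma^2)\|g\|^2/(2(1+\rho))$. Since $\|g\|^2\ge2(1-\rho)(f-f^*)$, (2.1) follows. □

The examples need two tools. The first is a slowly varying cut-off. Let $\phi$ be smooth, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\|\nabla^2\phi\|\le\sigma$. Fix a smooth $\theta:\mathbb R\to[0,1]$ whose derivative has compact support, and put $\chi(x)=\theta(\varepsilon\ln\|x\|)$. Then $\nabla\chi=O(\varepsilon/\|x\|)$ and $\nabla^2\chi=O(\varepsilon/\|x\|^2)$, so

$$\|\nabla^2(\chi\phi)\|\le\sigma(1+O(\varepsilon)). \tag{2.2}$$

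Thus $\phi$ can be restricted to a wide annulus, or to a small ball about the origin, with an arbitrarily small loss in the Hessian bound.

The second tool is the theorem of Wells [12]. Finitely many values $v_i$ and gradients $p_i$ at points $y_i$ are interpolated by a function with $\sigma$-Lipschitz gradient if, for all $i,j$,

$$\Big|v_i-v_j-\tfrac12(p_i+p_j)^T(y_i-y_j)\Big|\le\frac\sigma4\|y_i-y_j\|^2-\frac1{4\sigma}\|p_i-p_j\|^2. \tag{2.3}$$

**Lemma 2.2.** *Let $Y$ be a finite set containing $0$, let $E$ be symmetric, and let $0<\sigma<\rho$. Suppose that $\|E(x-y)\|\le\sigma\|x-y\|$ for all $x,y\in Y$. Then there is a function $\psi\in C^\infty$, with compact support not containing $0$, such that $\sup\|\nabla^2\psi\|<\rho$ and*

$$\psi(y)=\tfrac12y^TEy,\qquad\nabla\psi(y)=Ey\qquad(y\in Y).$$

*Proof.* For these data the left side of (2.3) is zero and the right side is nonnegative. Mollify the resulting interpolant. Its Hessian then has norm at most $\sigma$, and its errors in the data can be made arbitrarily small. Remove these errors by adding affine functions multiplied by fixed disjoint bump functions. The Hessian bound stays strictly below $\rho$. Finally, apply (2.2) with $\theta=1$ on $[-1,1]$, $\theta=0$ outside $[-2,2]$, and $\varepsilon$ small. □

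In the rest of this section, $u=(1,\dots,1)^T/\sqrt n$ and $P=I-uu^T$. Any two points $x,y$ on the nonnegative coordinate half-axes satisfy

$$|u^T(x-y)|\le\|x-y\|/\sqrt n. \tag{2.4}$$

Also, for vectors $s\ne0$ and $v$, a scaled reflection gives a symmetric matrix $E$ with $Es=v$ and $\|E\|=\|v\|/\|s\|$.

### 2.1. Method A: Convergence to a nonstationary point

**Theorem 2.3.** *For every $\kappa>\kappa_n$ there are a function $f\in\mathcal F_\kappa\cap C^\infty$ with bounded third derivatives and a point $x_0$ with the following property. Method A, started with $L_0=H(x_0)$, generates only symmetric positive definite matrices, and $x_k$ converges to a point at which $g\ne0$.*

*Proof.* The trajectory is prescribed first, and $f$ is then fitted to it.

Since $\rho>1/\sqrt n$, there is $\eta\in(0,1)$ such that $h=(1,\eta,\dots,\eta)^T$ satisfies $u^Th<\rho\|h\|$. Multiply $h$ by a positive constant so that $w=-Ph$ is a unit vector. By (2.4), Lemma 2.2 applies to

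$$E=-uu^T,\qquad Y=\{0\}\cup\{e_j,\ h_je_j:\ 1\le j\le n\}.$$

Fix the resulting function $\psi$, and an annulus $\Omega=\{r_1<\|x\|<r_2\}$, $r_1>0$, containing its support and $Y\setminus\{0\}$. Below, $\tau>0$ is small and all $O(\tau)$ terms are uniform in $k$.

*The trajectory.* For $k\ge0$, define

$$t_k=(-1)^k\tau^{k+1},\qquad\lambda_k=-t_kt_{k+1}>0,\qquad a_k=\prod_{i\ge k}\frac{1+t_{i+1}^2}{1-\lambda_i},$$

$$x_k=a_k(w+t_ku),\qquad A_k=I-(1-\lambda_k)uu^T.$$

The matrices $A_k$ are positive definite, $x_k=w+O(\tau)$, and $x_k\to w$. The definition of $a_k$ gives $x_{k+1}\perp x_{k+1}-x_k$. The vector $A_k^{-1}x_k=a_k(w-u/t_{k+1})$ is also orthogonal to $x_{k+1}$. These vectors lie in one plane, so

$$x_{k+1}=x_k-\alpha_kA_k^{-1}x_k,\qquad x_{k+1}^TA_k^{-1}x_k=0, \tag{2.5}$$

where $\alpha_k=1-a_{k+1}/a_k>0$.

*The evaluation points.* Put $h^0=h$ and $R_0=1$. For $k\ge1$, put

$$h^k=-A_{k-1}^{-1}x_k=\frac{a_k}{t_{k-1}}(u-t_{k-1}w),\qquad R_k=\frac{a_k}{\sqrt n\,t_{k-1}}.$$

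Let $y_j^0=h_je_j$, and $y_j^k=e_j$ for $k\ge1$. Then

$$z_j^k:=\frac{x_k+h_j^ke_j-w}{R_k}=y_j^k+O(\tau),\qquad p_j^k:=\frac{h_j^k}{R_k}(A_k-I)e_j=-uu^Ty_j^k+O(\tau).$$

In particular, $p_j^k-\nabla\psi(z_j^k)=O(\tau)$. Add to $\psi$ linear functions with these gradients, multiplied by fixed disjoint bumps that are supported in $\Omega$ and equal 1 near the points $y_j^k$. For small $\tau$, this gives functions $\psi_k$, supported in $\Omega$ and with uniformly bounded third derivatives, such that

$$\nabla\psi_k(z_j^k)=p_j^k,\qquad\|\nabla^2\psi_k\|<\rho.$$

*The function.* Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge0}R_k^2\,\psi_k\Big(\frac{x-w}{R_k}\Big).$$

For small $\tau$ we have $|R_{k+1}/R_k|\ge1/(2\sqrt n\,\tau)$, so the annuli $w+R_k\Omega$ are disjoint and the sum is locally finite. Hence $f\in\mathcal F_\kappa\cap C^\infty$. Its third derivatives are bounded because $|R_k|\ge1$. On the ball $\|x-w\|<r_1$, which contains every $x_k$, we have $g(x)=x$. Moreover,

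$$g(x_k+h_j^ke_j)=x_k+h_j^ke_j+R_kp_j^k=x_k+h_j^kA_ke_j,$$

and therefore $L(x_k,h^k)=A_k$.

*The initial matrix.* Since $x_0+h=uu^Th+O(\tau)$, there is a symmetric $E_0$ with $E_0h=-x_0-h$ and $\|E_0\|<\rho$. Using (2.2), restrict $\frac12(x-x_0)^TE_0(x-x_0)$ to a small ball about $x_0$, and add it to $f$. The ball is chosen inside $\|x-w\|<r_1$, away from $w$ and the other iterates. This preserves the regularity of $f$, its membership in $\mathcal F_\kappa$, and the gradients at $w$, the iterates and the evaluation points. Now $H(x_0)=I+E_0$ is positive definite and $-H(x_0)^{-1}g(x_0)=h^0$.

By induction, Method A uses the steps $h^k$ and obtains $L_{k+1}=A_k$. By (2.5) and strict convexity, its line search returns $x_{k+1}$. The limit $w$ has $\|g(w)\|=1$. □

Symmetrization does not alter this run, and in exact arithmetic the Cholesky test accepts every matrix. These two safeguards together with a line search therefore do not ensure global convergence.

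### 2.2. Method B: Breakdown in the first step

**Theorem 2.4.** *For every $\kappa>\kappa_n$ there is $f\in\mathcal F_\kappa\cap C^\infty$ for which Method B, started at $0$, has $W_1$ positive definite and $B_1$ singular.*

*Proof.* Choose a symmetric $E_1$ with $E_1e_1=-uu^Te_1$ and $\|E_1\|=1/\sqrt n$. By (2.2), there is a smooth $\phi$ with $\|\nabla^2\phi\|<\rho$ that vanishes near $0$ and equals $\frac12x^TE_1x$ for $1/(2n)\le\|x\|\le2$. With $\psi$ as in the preceding proof, put

$$s=(1,\delta,\dots,\delta)^T,\qquad b=-(I+E_1)s,\qquad f(x)=b^Tx+\tfrac12\|x\|^2+\phi(x)+\delta^2\psi(x/\delta).$$

For small $\delta>0$ the last two terms have disjoint supports, so $f\in\mathcal F_\kappa$. As $\delta\to0$ we have $b\to-Pe_1$, so $1/(2n)<|b_j|<2$ for all $j$. Thus $W_1=I+E_1$, and the steps for $B_1$ are the components of $s$. It follows that $B_1e_1=(I+E_1)e_1=Pe_1$, and $B_1e_j=e_j+\nabla\psi(e_j)=Pe_j$ for $j\ge2$. Hence $B_1=P$. □

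## 3. The threshold for arbitrary difference rules

A *stencil* is a finite set $X\subset\mathbb R^n$ with at least two points. A *rule* on $X$ is any map, linear or not, from the data $(f(x),g(x))_{x\in X}$ to an $n\times n$ matrix $D(f)$. It is *exact* if it returns the Hessian of every strictly convex quadratic. It is *stable on $\mathcal F_\kappa$* if $D(f)$ is nonsingular for all $f\in\mathcal F_\kappa$ and $\sup_{f\in\mathcal F_\kappa}\|D(f)^{-1}\|<\infty$.

### 3.1. A given stencil

The cosine measure of the differences of $X$ is

$$c(X)=\min_{\|u\|=1}\ \max_{x,y\in X,\ x\ne y}\frac{u^T(x-y)}{\|x-y\|}.$$

The next proof extends data along a direction nearly orthogonal to all differences. For Lipschitz functions, this idea underlies the extension theorem of Johnson and Lindenstrauss [7].

**Theorem 3.1.** *A stencil $X$ carries an exact rule that is stable on $\mathcal F_\kappa$ if and only if $\rho<c(X)$. In that case the rule can be chosen symmetric, with*

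$$D(f)\succeq(1-\rho/c(X))I\qquad(f\in\mathcal F_\kappa),$$

*and with $\|D(f)-\bar H\|\le3\omega/c(X)$ whenever $\bar H$ is symmetric and $\|H-\bar H\|\le\omega$ on the convex hull of $X$.*

*Proof.* Write $c=c(X)$ and translate $X$ so that $0\in X$.

Suppose that $c\le\rho$, and let $u$ attain the minimum defining $c$. For $0<\varepsilon<1$, apply Lemma 2.2 with $E=-(1-\varepsilon)uu^T$ and $\sigma=(1-\varepsilon)\rho$. The function $f=\frac12\|x\|^2+\psi$ belongs to $\mathcal F_\kappa$ and has the same data as the strictly convex quadratic $\frac12x^T(I+E)x$. Every exact rule therefore has $\|D(f)^{-1}\|=1/\varepsilon$, and is not stable.

Suppose that $\rho<c$. For a symmetric $E$, apply the definition of $c$ to an eigenvector whose eigenvalue has largest modulus. This gives

$$c\|E\|\le\max_{x\ne y}\frac{\|E(x-y)\|}{\|x-y\|}. \tag{3.1}$$

Consequently, the residual

$$r(A)=\max_{x\ne y}\frac{\|g(x)-g(y)-A(x-y)\|}{\|x-y\|}$$

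has a minimizer $A$ among symmetric matrices. Choose one and set $D(f)=A+(r(A)/c)I$.

For $f\in\mathcal F_\kappa$ we have $r(I)\le\rho$. Then (3.1) gives $\|A-I\|\le(r(A)+\rho)/c$, which proves the lower bound on $D(f)$. Similarly, $r(A)\le r(\bar H)\le\omega$ gives $\|A-\bar H\|\le2\omega/c$, which proves the error bound. Exactness is the case $\omega=0$. □

An affine function may be added to $f$ in the first part of the proof. The obstruction therefore persists if the stencil is chosen after seeing the value and gradient at one of its points.

The coordinate stencil $\{0,h_1e_1,\dots,h_ne_n\}$ has $c=1/\sqrt n$ for all nonzero steps. Indeed, its differences include the directions $\pm e_j$, and (2.4) applies after changing the signs of the coordinates. Hence no exact rule on these points has a better threshold than (1.2).

### 3.2. The best stencil of a given size

The following proof combines Maurey's sampling argument [11] with cyclical monotonicity. The latter was used by Gordon and Petrov [6] to count the faces of Lipschitz polytopes.

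**Theorem 3.2.** *Let $X\subset\mathbb R^n$ be a stencil of at most $m$ points and let $c=c(X)$. For every integer $k\ge1$,*

$$\frac{c^2}{1-c^2}\le\frac1k\left[\binom{m+k-1}{k}^{4/(n-1)}-1\right]. \tag{3.2}$$

*Proof.* Assume $c>0$ and fix $\varepsilon>0$. For the ordered pairs of distinct points of $X$, choose numbers

$$\|x-y\|\le d_{xy}\le(1+\varepsilon)\|x-y\|$$

that are linearly independent over $\mathbb Q$, and put $d_{xx}=0$. Let $Q$ be the convex hull of the vectors $v_{xy}=(x-y)/d_{xy}$, $x\ne y$. It lies in the unit ball and contains the ball of radius $c/(1+\varepsilon)$ about the origin.

Call a list $(x_1,y_1),\dots,(x_k,y_k)$ of such pairs, with repetitions allowed, *minimal* if

$$\sum_i d_{x_iy_i}\le\sum_i d_{x_iy_{\pi(i)}}\qquad\text{for every permutation }\pi.$$

For a minimal list, the sum on the left is determined by the two multisets $\{x_i\}$ and $\{y_i\}$. By rational independence, this sum determines the list up to order. Therefore the means $\bar v=\frac1k\sum_iv_{x_iy_i}$ of minimal lists take at most

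$$N=\binom{m+k-1}{k}^2$$

values.

A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\frac12\sin^{n-1}\vartheta$. To see this, substitute $\sin t=\sin\vartheta\sin s$ in $\int_0^\vartheta\sin^{n-2}t\,dt$. Define $\gamma\in(0,1)$ by $(1-\gamma^2)^{(n-1)/2}=1/N$. Then $N$ caps of radius $\arccos\gamma$ cannot cover the sphere, so there is a unit vector $u$ with

$$u^T\bar v\le\gamma\|\bar v\|\qquad\text{for every minimal list.} \tag{3.3}$$

Choose $r>0$ with $ru\in\partial Q$, so that $c/(1+\varepsilon)\le r\le1$. Take a supporting vector $p$ with $p^Tv\le1$ on $Q$ and $p^T(ru)=1$. The point $ru$ is a convex combination of vectors $v_{xy}$ with $p^T(x-y)=d_{xy}$. Draw $k$ pairs independently, using the weights of this combination. Every resulting list is minimal, because

$$\sum_i d_{x_iy_i}=\sum_i p^T(x_i-y_{\pi(i)})\le\sum_i d_{x_iy_{\pi(i)}}.$$

Moreover, $\mathbb E\bar v=ru$ and $\mathbb E\|\bar v\|^2\le r^2+(1-r^2)/k$. Taking expectations in (3.3) and using the Cauchy–Schwarz inequality gives

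$$r^2\le\gamma^2\Big(r^2+\frac{1-r^2}{k}\Big).$$

Thus $r<1$ and

$$\frac{r^2}{1-r^2}\le\frac1k\,\frac{\gamma^2}{1-\gamma^2}=\frac{N^{2/(n-1)}-1}{k}.$$

Letting $\varepsilon\to0$ proves (3.2). □

For $m\ge n+1$, let $\kappa^*=\kappa^*(n,m)$ be the supremum of those $\kappa$ for which some stencil of at most $m$ points carries an exact rule stable on $\mathcal F_\kappa$. Let $c^*$ be the supremum of $c(X)$ over these stencils. By Theorem 3.1,

$$\kappa^*=\frac{1+c^*}{1-c^*},\qquad\frac{(\kappa^*+1)^2}{4\kappa^*}=\frac1{1-c^{*2}}.$$

**Theorem 3.3.**

*(i) If $n+1\le m\le Cn$, then $\kappa_n\le\kappa^*\le1+C'/\sqrt n$, where $C'$ depends only on $C$.*

*(ii) If $n\to\infty$, $m/n\to\infty$ and $\ln m=O(n)$, then*

$$\ln\frac{(\kappa^*+1)^2}{4\kappa^*}=(4+o(1))\frac{\ln(m/n)}{n}. \tag{3.4}$$

*Proof.* We use $\binom{m+k-1}{k}\le(2em/k)^k$ for $k\le m$.

For (i), the coordinate stencil gives the lower bound. Taking $k=n$ in (3.2) gives $(\kappa^*-1)^2/(4\kappa^*)\le(2eC)^8/n$, which implies the upper bound.

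For (ii), write $\Lambda=\ln(m/n)$, so that $\Lambda\to\infty$.

*Upper bound.* If $\Lambda\ge\sqrt n$, take $k=1$ in (3.2). Then

$$-\ln(1-c^{*2})\le\frac{4\ln m}{n-1}=(4+o(1))\frac\Lambda n.$$

If $\Lambda<\sqrt n$, take $k=\lceil n/\Lambda^2\rceil$. Then $k\Lambda/n\to0$ and

$$\ln\binom{m+k-1}{k}\le k\big(\Lambda+\ln(2e\Lambda^2)\big)=(1+o(1))k\Lambda.$$

The right side of (3.2) is therefore at most $(4+o(1))\Lambda/n$. It remains to use $-\ln(1-c^2)\le c^2/(1-c^2)$.

*Construction.* Split the coordinates into subspaces $V_1,V_2$ of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Call a set $Z$ of unit vectors in a subspace $V$ a *$\gamma$-cover* if every $v\in V$ satisfies $z^Tv\ge\gamma\|v\|$ for some $z\in Z$. Given $\gamma$-covers $Z_i$ of $V_i$ and a positive integer $J$, put

$$X=\{jz:\ z\in Z_1\cup(-Z_2),\ j=0,1,\dots,J\}.$$

For a unit vector $u=u_1+u_2$ with $u_i\in V_i$, choose $z_i\in Z_i$ with $z_i^Tu_i\ge\gamma\|u_i\|$, and let $j_i=\lceil J\|u_i\|\rceil$. The vector $d=j_1z_1+j_2z_2$ is a difference of points of $X$. It satisfies $u^Td\ge\gamma J$ and $\|d\|\le J+2$. Hence

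$$|X|\le1+J(|Z_1|+|Z_2|),\qquad c(X)\ge\frac{\gamma J}{J+2}. \tag{3.5}$$

By the sphere covering theorem [13], for fixed $\gamma\in(0,1)$ the space $\mathbb R^b$ has a $\gamma$-cover of size $(1-\gamma^2)^{-b/2+o(b)}$ as $b\to\infty$. Passing to subsequences, we may assume $\Lambda/n\to a\in[0,\infty)$.

If $a>0$, fix $J$ and $\gamma$ with $-\ln(1-\gamma^2)<4a$. These covers give $|X|\le m$ for large $n$. Letting $J\to\infty$ and $-\ln(1-\gamma^2)\to4a$ in (3.5) proves the lower bound in (3.4).

If $a=0$, fix $J$ and $\beta,\varepsilon\in(0,1)$, and put

$$b=\left\lfloor\frac{(2-\varepsilon)\Lambda}{-\ln(1-\beta^2)}\right\rfloor.$$

Then $b\to\infty$ and $b=o(n)$. Cover the coordinates of each $V_i$ by $(1+o(1))n/(2b)$ blocks of size $b$, allowing an overlap. Let $Z_i$ be the union of $\beta$-covers of these blocks. Then $|Z_i|\le ne^{(1-\varepsilon/2+o(1))\Lambda}=o(m)$, so $|X|\le m$ for large $n$. Choosing the block on which a vector has the largest projection shows that $Z_i$ is a $\gamma$-cover with

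$$\gamma^2=(1-o(1))\frac{2b\beta^2}{n}=\frac{\beta^2}{-\ln(1-\beta^2)}\,(4-2\varepsilon-o(1))\frac\Lambda n.$$

Apply (3.5), and then let $J\to\infty$ and $\beta,\varepsilon\to0$. □

When $\ln m=o(n)$, expansion of the left side of (3.4) gives

$$\kappa^*=1+(4+o(1))\sqrt{\frac{\ln(m/n)}{n}}.$$

Taking $m=\lceil e^{an}\rceil$ in (3.4) shows that, for fixed $\kappa>1$, the smallest stencil carrying an exact stable rule has

$$\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{n/4+o(n)}$$

points.

## 4. Practical remarks

**(1)** The bounds already matter in moderate dimension. For $n=100$, the threshold of Methods A and B is $11/9$. By (3.2) with $k=1$, an exact rule stable for $\kappa=10$ needs at least $3.025^{99/4}>7\times10^{11}$ points.

**(2)** The class $\mathcal F_\kappa$ imposes no uniform bound on third derivatives. If such a bound is known, sufficiently short steps remove the instability. A fixed positive floor on the eigenvalues also removes it, but the rule is then no longer exact on all strictly convex quadratics.

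**(3)** The requirement that the points be fixed in advance is essential. Let $S$ be the symmetric part of $L(x,h)$, and let $v_-,v_+$ be unit eigenvectors for its smallest and largest eigenvalues. With $t=\|h\|$, two further gradients give

$$q_\pm=\frac{v_\pm^T\big(g(x+tv_\pm)-g(x)\big)}{t}.$$

Define $\widehat L(x,h)$ by projecting each eigenvalue of $S$ onto the interval with endpoints $q_-$ and $q_+$. This uses $n+3$ gradients in two rounds and no knowledge of the Hessian bounds.

**Proposition 4.1.** *The matrix $\widehat L$ equals the Hessian on every quadratic. For every $\kappa>1$ and $f\in\mathcal F_\kappa$, it satisfies $\|\widehat L-I\|\le\rho$, and Method A with $\widehat L$ in place of $L$ satisfies (2.1) with $\sigma=\rho$ from every starting point. If also $f\in C^3$, the convergence is ultimately quadratic.*

*Proof.* The numbers $q_\pm$ are averages of Rayleigh quotients of $H$, so they lie in $[1-\rho,1+\rho]$. Hence $\|\widehat L-I\|\le\rho$, and the proof of Theorem 2.1 applies.

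Suppose that $\bar H$ is symmetric and $\|H-\bar H\|\le\omega$ within distance $t$ of $x$. Then $\|S-\bar H\|\le\sqrt n\,\omega$, and $q_\pm$ differ from the extreme eigenvalues of $S$ by at most $(1+\sqrt n)\omega$. No eigenvalue is moved by more than this amount, so

$$\|\widehat L-\bar H\|\le(1+2\sqrt n)\omega.$$

The case $\omega=0$ gives exactness on quadratics.

Now let $f\in C^3$ have minimizer $x^*$, and put $\epsilon_k=\|x_k-x^*\|$. The steps are $O(\epsilon_k)$, so $\widehat L=H(x^*)+O(\epsilon_k)$. The search direction $d_k$ therefore satisfies $\|x_k+d_k-x^*\|=O(\epsilon_k^2)$. Finally, $f(x_{k+1})\le f(x_k+d_k)$ implies $\epsilon_{k+1}\le\sqrt\kappa\,\|x_k+d_k-x^*\|$. □

## 5. Conclusion

With exact line search, strong convexity makes the methods of [1] globally convergent below the condition number $\kappa_n$, and both can fail above it. Among exact rules on $O(n)$ points fixed in advance, their margin $\kappa_n-1$ is optimal up to a constant factor. Formula (3.4) gives the sharp cost of a larger margin. This cost is exponential in $n$ for a fixed condition number, whereas a second round of two gradient evaluations removes the restriction.

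Two questions are left open. One is the convergence of Methods A and B at $\kappa=\kappa_n$. The other is whether linear rules can attain (3.4), since the rule constructed in Theorem 3.1 is nonlinear.
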